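# One split cut approximates the split closure bound of an $n$-row corner polyhedron within a factor $O(n\log n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strength of a family of intersection cuts is usually measured through its closure, although only a few cuts can be added to a linear program. We study how much this restriction costs. Consider a corner polyhedron with $n$ rows, any number of continuous non-basic variables, and a positive cost vector. We prove that one split cut attains the bound of the entire split closure up to a factor $O(n\log n)$, whatever the data, and that a factor $n$ can be unavoidable. For Gomory's pure integer corner polyhedron with a group of order $D$, one Gomory mixed-integer cut attains this bound up to a factor polylogarithmic in $D$. In the worst case, more cuts help little: $N$ split cuts can lose a factor $\Omega(n/\log(nN))$, so a constant factor requires exponentially many. Finally, split cuts are exceptional. For $n\ge5$ and $3\le i\le 2^{n-1}-12$, no fixed number of cuts from lattice-free polyhedra with at most $i$ facets guarantees a fixed fraction of the bound of their closure.

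## 1. Introduction

A matrix $R=(r_1,\dots,r_k)\in\mathbb R^{n\times k}$ and a vector $f\in\mathbb R^n\setminus\mathbb Z^n$ describe $n$ rows of a simplex tableau with integer basic variables. The associated *corner polyhedron* is the convex hull of
$$\{s\in\mathbb R^k_{\ge0}: f+Rs\in\mathbb Z^n\}.$$
In Gomory's original model [14], the non-basic variables $s$ are integer as well.

Call $B\subseteq\mathbb R^n$ *lattice-free* if it is closed, convex, $n$-dimensional and has no integer point in its interior. For a closed convex set $B$ with $f\in\operatorname{int}B$, let $\psi_{B-f}(r):=\inf\{\lambda>0:r\in\lambda(B-f)\}$ and
$$C_B(R,f):=\Big\{s\in\mathbb R^k_{\ge0}:\sum_{l}\psi_{B-f}(r_l)s_l\ge1\Big\}.$$
If $f\notin\operatorname{int}B$, put $C_B(R,f):=\mathbb R^k_{\ge0}$. For lattice-free $B$ this is an *intersection cut*. The *closure* $C_{\mathcal B}(R,f)$ of a family $\mathcal B$ is the intersection of its cuts. As in [3], $\mathcal L_i^n$ denotes the family of lattice-free polyhedra with at most $i$ facets. The closure of $\mathcal L_2^n$ is the *split closure* [11].

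Closures have been compared in a number of papers. Basu, Bonami, Cornuéjols and Margot [5] showed that the split closure can be arbitrarily weaker than the corner polyhedron. Averkov, Basu and Paat [3] proved that the closure of $\mathcal L_i^n$ approximates every corner polyhedron within a factor depending only on $n$ exactly when $i>2^{n-1}$. On benchmark problems, the split closure is nevertheless very strong [4].

A closure involves infinitely many cuts, and a solver has to select a few of them [12]. Even in dimension three, the split closure of a polytope can have exponentially many facets in the input size [9]. One therefore wants to know whether a closure owes its strength to a few cuts or to the cooperation of many.

The One-for-all Theorem of [3] is a first answer. It says that if the closure of a topologically closed family approximates the cut of a polyhedron $L$, then so does a single cut of the family. The loss is the number of points and rays generating $L$, plus one. For a given tableau and cost vector, this amounts to a loss of order $k$, the number of non-basic variables. Neither the bound nor its proof uses the lattice. This leaves two questions.

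**Question 1.** For which $i$ does one cut from $\mathcal L_i^n$ attain the bound of the whole closure, up to a factor that depends only on $n$? How large is the factor?

**Question 2.** How many split cuts are needed to attain the split closure bound up to an absolute constant?

For each $n\ge5$, we decide the first part of Question 1 for all but twelve values of $i$. For splits we determine the factor up to $O(\log n)$. The answer to Question 2 is $2^{\Theta(n)}$ in the worst case over rational $f$ of polynomial encoding length. We know of no earlier bound for a single split that is independent of both $k$ and $f$. For half-integral $f$, split gauges are absolute values of linear forms, and the questions belong to the theory of $\ell_1$ sparsification [21]. The difficulty for general $f$ is that the gauges are arbitrarily asymmetric.

**Notation and terminology.** We write $[m]:=\{1,\dots,m\}$. The vectors $e_j$, $\mathbf 1$ and $\mathbf 1_A$ are the unit vectors, the all-ones vector and the incidence vector of $A$. For $y\in\mathbb R$, $\{y\}$ is the fractional part of $y$ and $\|y\|_{\mathbb Z}$ is its distance to $\mathbb Z$. Sums of sets are Minkowski sums, and $[x,y]$ is a segment. *Convex weights* are nonnegative numbers with sum one. For $0<t<1$, put
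$$g_t(y):=\max\Big\{\frac{y}{1-t},\,\frac{-y}{t}\Big\}.$$
Note that $g_t(y)\ge|y|$ and $g_{1-t}(-y)=g_t(y)$.

## 2. Summary of results

An *instance* is a triple $(R,f,c)$ with $c\in\mathbb R^k_{>0}$. Its linear programming bound is $0$, so the gap closed by a family $\mathcal B$ is
$$z(\mathcal B):=\inf\{c\cdot s:s\in C_{\mathcal B}(R,f)\}.$$
The gap that can be closed by $N$ of its cuts is
$$z_N(\mathcal B):=\sup\{z(\mathcal B'):\mathcal B'\subseteq\mathcal B,\ |\mathcal B'|\le N\}.$$
The choice of cuts may depend on $c$. Let $\sigma_N(\mathcal B)$ be the infimum of all $\alpha\ge1$ such that $z(\mathcal B)\le\alpha z_N(\mathcal B)$ for every instance, with any number of columns.

**Theorem 2.1.** *For every $n$,*
$$n\le\sigma_1(\mathcal L_2^n)\le \kappa_n:=64(n+1)\ln(2n+2).$$

Thus, up to the factor $\kappa_n$, the split closure bound is the supremum of those $\gamma$ for which $\{f+Rs:s\ge0,\ c\cdot s\le\gamma\}$ fits into one split with $f$ in its interior.

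In [3], strength is measured by the functional
$$\rho_f(\mathcal B,L):=\inf\{\alpha>0:C_{\mathcal B}(R,f)\subseteq\tfrac1\alpha C_L(R,f)\text{ for all }R\}.$$
For splits, we obtain a One-for-all Theorem that does not require $L$ to be polyhedral.

**Corollary 2.2.** *For every $f\in\mathbb R^n\setminus\mathbb Z^n$ and every closed convex set $L$ with $f\in\operatorname{int}L$,*
$$\inf_{B\in\mathcal L_2^n}\rho_f(\{B\},L)\le\kappa_n\,\rho_f(\mathcal L_2^n,L).$$

Next, suppose that the variables $s_l$ with $l\in I\subseteq[k]$ are integer. We model this by appending, for each $l\in I$, the row $e_l^T$ to $R$ and a zero to $f$. The strongest split cuts of the extended instance are the Gomory mixed-integer cuts of integer combinations of the original rows (see Section 3.2, and [7] for a general account). The following bound depends neither on $n$ nor on $|I|$.

**Theorem 2.3.** *Let $R$ and $f$ be rational. Let $D$ be the order of the subgroup of $\mathbb R^n/\mathbb Z^n$ generated by the columns $r_l$ with $l\in I$. Let $p$ be the rank of the other columns, and put $d:=p+\lfloor\log_2D\rfloor+1$. Then the extended instance satisfies*
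$$z(\mathcal L_2^{n+|I|})\le160\,d\operatorname{Flt}(d)\,z_1(\mathcal L_2^{n+|I|}).$$

Here $\operatorname{Flt}(d)=O(d\log^3(2d))$ is the flatness constant [20]. In the pure integer case $p=0$, so the factor is $(\log D)^{2+o(1)}$. An example in Section 6.1 shows that a factor $\log_2D$ can be necessary.

**Theorem 2.4.** *Let $n\ge2$.*

*(a) For every $N$,*
$$\sigma_N(\mathcal L_2^n)\ge\frac{n}{12\lceil\log_2(nN)\rceil}.$$
*When this bound exceeds $1$, it is witnessed by a rational instance in which $f$ has denominator at most $2^nn^4$.*

*(b) If $qf\in\mathbb Z^n$ for an integer $q\geq 2$, and $\varepsilon>0$, then $z(\mathcal L_2^n)\le(1+\varepsilon)z_N(\mathcal L_2^n)$ for $N=2^{n+1}\lceil\log_{1+\varepsilon}q\rceil$.*

So the worst-case guarantee of polynomially many split cuts is within $O(\log^2n)$ of that of a single one. With more facets the situation changes completely.

**Theorem 2.5.** *Let $(n,i)=(4,3)$, or let $n\ge5$ and $3\le i\le2^{n-1}-12$. Then $\sigma_N(\mathcal L_i^n)=\infty$ for every $N$, even over rational instances.*

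For $i>2^{n-1}$, the results of [3] give $\sigma_1(\mathcal L_i^n)\le4\operatorname{Flt}(n)$; see Remark 5.1. We do not settle the twelve values of $i$ in between, nor whether the logarithm in Theorem 2.1 is needed.

The upper bounds in Theorems 2.1 and 2.3 rest on one statement about lattices. Let $\Lambda$ be a lattice, and let $t$ be a linear form on its span. For $v\in\Lambda$ with $t(v)\notin\mathbb Z$ and a linear form $\ell$, write
$$\varphi_v(\ell):=g_{\{t(v)\}}(\ell(v)).$$

**Theorem 2.6 (One-for-all Theorem for splits).** *Let $\Lambda$ have rank at most $d$. Let $v_1,\dots,v_h\in\Lambda$ satisfy $0<t(v_j)\le\frac12$, and let $\nu_1,\dots,\nu_h$ be rational convex weights.*

*(a) There is $v\in\Lambda$ with $t(v)\notin\mathbb Z$ such that, for every $\ell$,*
$$\varphi_v(\ell)\le64\,d\ln(2d)\sum_j\nu_j\varphi_{v_j}(\ell).$$

*(b) There is $v\in\Lambda$ with $t(v)\notin\mathbb Z$ such that, for every $\ell$ and every $X\subseteq[h]$ with $\sum_{j\in X}\nu_j\le1/(16d^2)$,*
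$$\varphi_v(\ell)\le80\,d\operatorname{Flt}(d)\Big(\sum_{j\notin X}\nu_j\varphi_{v_j}(\ell)+\sum_{j\in X}\nu_j|\ell(v_j)|\Big).$$

The vector $v$ need not be one of the $v_j$. We form an average of vectors with large $t$ and move it to a lattice point by adding small nonnegative multiples of vectors with small $t$. This is done in Section 4. The upper bounds are derived in Section 5 and the lower bounds in Section 6.

## 3. Basic material

### 3.1. Lattice-free sets

We use three known facts.

- Every lattice-free set lies in a maximal one. A maximal lattice-free set is a polyhedron with a rational lineality space and an integer point in the relative interior of each facet [6, 18].
- For $2\le m\le2^n$, some maximal lattice-free polyhedron in $\mathbb R^n$ has exactly $m$ facets [3, Section 3.1].
- Every lattice-free set in $\mathbb R^n$ has width at most $\operatorname{Flt}(n)$ with respect to some nonzero integer linear form. The least such constant is finite and nondecreasing in $n$, and $\operatorname{Flt}(n)\ge n$.

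If finitely many inequalities with nonzero normals define a lattice-free set, then the normals have a nontrivial nonnegative linear dependence. Otherwise, by Gordan's theorem, the set would contain arbitrarily large balls. With the first fact, this shows that every member of $\mathcal L_2^n$ lies in a split $\{x:u_0\le u\cdot x\le u_0+1\}$ with $(u,u_0)\in\mathbb Z^{n+1}$.

### 3.2. Cuts and bounds

It follows that we need only the split cuts with coefficients
$$\psi_u(r):=g_{\{u\cdot f\}}(u\cdot r),\qquad u\in\mathbb Z^n,\quad u\cdot f\notin\mathbb Z.$$
Since $\psi_{-u}=\psi_u$, we may assume $\{u\cdot f\}\le\frac12$.

In the extended instance, the multiplier of the appended row $e_l^T$ affects only the coefficient of $s_l$. Its best choice gives the Gomory coefficient
$$\pi_u(r_l):=\min_{w\in\mathbb Z}g_{\{u\cdot f\}}(u\cdot r_l+w).$$
With $t=\{u\cdot f\}$, the minimum is attained whenever $u\cdot r_l+w\in[-t,1-t]$. Hence
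$$\|u\cdot r_l\|_{\mathbb Z}\le\pi_u(r_l)\le1.\tag{1}$$

**Lemma 3.1.** *Let $\gamma>0$. If sets $B_1,\dots,B_h$ containing $f$ in their interiors and convex weights $\nu_j$ satisfy*
$$\sum_j\nu_j\psi_{B_j-f}(r_l)\le c_l/\gamma\quad\text{for all }l\in[k],\tag{2}$$
*then $z(\{B_1,\dots,B_h\})\ge\gamma$. Conversely, if $\gamma<z(\mathcal B)$, then (2) holds for some such sets in $\mathcal B$ and some rational convex weights.*

*Proof.* The first claim follows by averaging the cuts.

For the second, the compact set $\Delta:=\{s\ge0:c\cdot s\le\gamma\}$ misses $C_{\mathcal B}(R,f)$. So it misses the intersection of finitely many nontrivial cuts:
$$\max_{s\in\Delta}\min_{j\in[h]}\sum_l\psi_{B_j-f}(r_l)s_l<1.$$
By the minimax theorem, some convex weights satisfy (2) strictly. A small perturbation makes them rational. ∎

### 3.3. Lattice coverings

In this subsection, $\Lambda$ is a lattice spanning a space $E$ of dimension $d\ge1$. A set $Z$ *covers* $E$ if $Z+\Lambda=E$. Equivalently, every translate of $Z$ contains a lattice point.

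The first lemma is a continuous analogue of the theorem of Alon, Linial and Meshulam on additive bases over prime fields [1].

**Lemma 3.2.** *Let $P_1,\dots,P_m$ be parallelepipeds, each of the form $\sum_{j=1}^d[0,b_j]$ with linearly independent $b_j\in\Lambda$. Then $\frac{4\ln(2d)}m(P_1+\dots+P_m)$ covers $E$.*

*Proof.* Put $\varepsilon:=\ln(2d)/m$. Since $P_1$ covers $E$, we may assume $\varepsilon<1$. Define closed $\Lambda$-periodic sets by
$$A_0:=\Lambda,\qquad A_l:=A_{l-1}+\varepsilon(P_l-P_l),$$
and let $\delta_l$ be the density of $A_l$.

The set $P_l$ is a fundamental domain of a sublattice. So the density of a $\Lambda$-periodic set equals the fraction of $P_l$ that it occupies. By convexity,
$$(1-\varepsilon)(A_{l-1}\cap P_l)+\varepsilon P_l\subseteq A_l\cap P_l.$$
The Brunn–Minkowski inequality for nonempty compact sets gives
$$\delta_l^{1/d}\ge(1-\varepsilon)\delta_{l-1}^{1/d}+\varepsilon.$$
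Therefore $1-\delta_m^{1/d}\le(1-\varepsilon)^m<1/(2d)$, and $\delta_m>\frac12$.

It follows that $A_m$ meets $x-A_m$ for every $x$, that is, $A_m+A_m=E$. So $2\varepsilon\sum_l(P_l-P_l)$ covers $E$. This set is a translate of $4\varepsilon\sum_lP_l$. ∎

The second lemma is a transference statement.

**Lemma 3.3.** *Let the convex body $Z$ cover $E$, and put $S:=Z-Z$. Let $t$ be a linear form with $\|t(v)\|_{\mathbb Z}<\frac14$ for all $v\in\Lambda\cap2S$. Then there is a linear form $t'$ such that $t-t'$ is integer on $\Lambda$ and $|t'|\le\frac14$ on $S$.*

*Proof.* We measure lengths in the norm $|\cdot|$ with unit ball $S$. For each $x\in E$, choose $[x]\in\Lambda\cap(x+Z)$ so that $[x+v]=[x]+v$ for $v\in\Lambda$.

If $|x-y|\le1$, then $[y]-[x]\in2S$. Let $\omega(x,y)$ be the number in $(-\frac14,\frac14)$ congruent to $t([y]-[x])$ modulo $1$. For three points at pairwise distance at most $1$,
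$$\omega(x,y)+\omega(y,x')=\omega(x,x'),\tag{3}$$
because the two sides differ by an integer of absolute value less than $\frac34$.

For arbitrary $x,y$, define $\omega(x,y)$ by subdividing $[x,y]$ into pieces of length at most $1$ and summing. By (3), refining the subdivision does not change the sum. Subdividing a triangle into small triangles, whose inner edges cancel, extends (3) to all triples.

The function $\omega$ is invariant under lattice translations. Hence $t'(v):=\omega(0,v)$ is additive on $\Lambda$ and extends to a linear form. Telescoping gives $t'(v)\equiv t(v)\pmod 1$.

For $v\in\Lambda$ and $q\in\mathbb N$ we have $|t'(qv)|\le\frac14\lceil q|v|\rceil$. Letting $q\to\infty$ gives $|t'(v)|\le\frac14|v|$. This extends to $E$ by homogeneity and continuity. ∎

## 4. The One-for-all Theorem for splits

We use the notation of Theorem 2.6 and put $t_j:=t(v_j)$. By repeating and reordering vectors, we may assume that $h=2dm$ for an integer $m$, that all weights equal $1/h$, and that $t_1\le\dots\le t_h$. For $X\subseteq[h]$, let $\operatorname{rk}X$ be the rank of the vectors indexed by $X$.

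**Lemma 4.1.** *There are a subspace $F\ne\{0\}$, disjoint sets $T,J\subseteq[h]$ and a number $\tau\in(0,\frac12]$ such that:*

*(a) the vectors indexed by $T$ can be partitioned into $m$ linear bases of $F$, and $t_j\le\tau$ for $j\in T$;*

*(b) $|J|=m$, and $v_j\in F$ and $t_j\ge\tau$ for $j\in J$.*

*Proof.* Call $K\subseteq[h]$ *sparse* if $|X|\le m\operatorname{rk}X$ for all $X\subseteq K$. By the Rado–Horn theorem [15, 19], a sparse set can be partitioned into $m$ independent sets. Scan the indices in increasing order, and keep an index whenever the kept set stays sparse. At most $dm$ indices are kept, so at least $dm$ are rejected.

Call a set $X$ of kept indices *tight* if $|X|=m\operatorname{rk}X$. The union of tight sets $X,Y$ is tight, since
$$|X\cup Y|\ge m\big(\operatorname{rk}X+\operatorname{rk}Y-\operatorname{rk}(X\cap Y)\big)\ge m\operatorname{rk}(X\cup Y).$$
Let $T_j$ be the largest tight set when $j$ is examined, and let $F_j$ be the span of its vectors. The spaces $F_j$ form a chain.

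If $j$ is rejected, some set $X$ of previously kept indices satisfies
$$|X|+1>m\operatorname{rk}(X\cup\{j\})\ge m\operatorname{rk}X\ge|X|.$$
Then $X$ is tight and spans $v_j$. Thus $0\ne v_j\in F_j$.

The chain has at most $d$ distinct nonzero members. So there is a set $J$ of $m$ rejected indices with the same space $F_j=F$. For $j_0:=\min J$, take $T:=T_{j_0}$ and $\tau:=t_{j_0}$. Since $|T|=m\dim F$, the $m$ independent sets that partition $T$ are bases of $F$. ∎

Coverings of $F$ will refer to the lattice $\Lambda\cap F$. Given $\lambda>0$ and $X\subseteq[h]$, define
$$Z(X):=\sum_{j\in T\setminus X}[0,v_j],\qquad 
Y(X):=\Big\{\sum_{j\in J\setminus X}y_j\frac{\tau}{t_j}v_j:\ 0\le y_j\le\lambda,\ \sum_{j\in J\setminus X}y_j=1\Big\}.$$

**Lemma 4.2.** *Let $\mathcal X$ be a nonempty family of subsets of $[h]$. Suppose that $\lambda\bigcap_{X\in\mathcal X}Z(X)$ covers $F$ and that $\bigcap_{X\in\mathcal X}Y(X)\ne\emptyset$. Then some $v\in\Lambda$ with $t(v)\notin\mathbb Z$ satisfies, for all $\ell$ and all $X\in\mathcal X$,*
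$$\varphi_v(\ell)\le8\lambda\Big(\sum_{j\notin X}\varphi_{v_j}(\ell)+\sum_{j\in X}|\ell(v_j)|\Big).$$

*Proof.* The larger set $\lambda Z(\emptyset)$ also covers $F$. Its difference body is $S:=\lambda\sum_{j\in T}[-v_j,v_j]$.

First suppose that some $v\in\Lambda\cap2S$ has $\|t(v)\|_{\mathbb Z}\ge\frac14$. Then
$$\varphi_v(\ell)\le4|\ell(v)|\le8\lambda\sum_{j\in T}|\ell(v_j)|.$$
This suffices, because $|\ell(v_j)|\le\varphi_{v_j}(\ell)$.

Otherwise, let $t'$ be given by Lemma 3.3. For $j\in T$ we have $t'(v_j)\equiv t_j\pmod1$ and $t_j\le\frac12$, so $|t'(v_j)|\ge t_j$. Consequently,
$$\lambda\sum_{j\in T}t_j\le\lambda\sum_{j\in T}|t'(v_j)|=\max_St'\le\tfrac14.\tag{4}$$
Choose $b\in\bigcap_XY(X)$ and a lattice point $v\in b+\lambda\bigcap_XZ(X)$. Since $t(b)=\tau$, inequality (4) gives $\tau\le t(v)\le\frac34$.

Fix $X\in\mathcal X$. By the choice of $v$ and Lemma 4.1, we can write
$$v=\sum_{j\notin X}w_jv_j\quad\text{with}\quad0\le w_j\le\lambda\quad\text{and}\quad w_jt_j\le\lambda\tau.$$
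Now $\ell(v_j)\le\varphi_{v_j}(\ell)$ and $-\ell(v_j)\le t_j\varphi_{v_j}(\ell)$. Hence
$$\frac{\ell(v)}{1-t(v)}\le4\lambda\sum_{j\notin X}\varphi_{v_j}(\ell),\qquad
\frac{-\ell(v)}{t(v)}\le\lambda\sum_{j\notin X}\varphi_{v_j}(\ell).\qquad∎$$

*Proof of Theorem 2.6.* (a) Take $\mathcal X:=\{\emptyset\}$ and $\lambda:=4\ln(2d)/m$. Lemma 3.2 shows that $\lambda Z(\emptyset)$ covers $F$. Also $Y(\emptyset)\ne\emptyset$, because $\lambda\ge1/m$. Lemma 4.2 gives the claim with the factor $8\lambda h=64d\ln(2d)$.

(b) We combine Helly's theorem with flatness, as in work on centerpoints [8]. Let $\mathcal X$ consist of all sets of size at most $h/(16d^2)=m/(8d)$, and let $\lambda:=5\operatorname{Flt}(d)/m$. The union of any $d+1$ members of $\mathcal X$ has size at most $m/4$.

Any $d+1$ of the sets $Y(X)$ have a common point: put equal weights on the at least $3m/4$ indices of $J$ outside this union. By Helly's theorem, $\bigcap_XY(X)\ne\emptyset$.

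Let $Z_0:=\bigcap_XZ(X)$, and let $a$ be a nonzero linear form on $F$ that is integer on $\Lambda\cap F$. Each of the $m$ bases in $T$ contains a vector on which $a$ is nonzero. After possibly negating $a$, at least $m/2$ indices $j\in T$ have $a(v_j)\ge1$.

Given $d+1$ members of $\mathcal X$, sum the vectors with such indices outside their union. The sum lies in each corresponding set $Z(X)\cap\{a\ge m/4\}$. By Helly's theorem, $Z_0$ contains a point with $a\ge m/4$. It also contains $0$.

Thus the rational polytope $Z_0$ has lattice width at least $m/4$ in $F$. In particular, it is full-dimensional in $F$. By the flatness theorem, $\lambda Z_0$ covers $F$. Lemma 4.2 gives the factor $8\lambda h=80d\operatorname{Flt}(d)$. ∎

## 5. Approximability results

### 5.1. Continuous non-basic variables

*Proof of the upper bound in Theorem 2.1.* Let $0<\gamma<z(\mathcal L_2^n)$. By Lemma 3.1, there are vectors $u_j$ with $0<\{u_j\cdot f\}\le\frac12$ and rational convex weights such that
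$$\sum_j\nu_j\psi_{u_j}(r_l)\le c_l/\gamma\quad\text{for all }l.$$
Apply Theorem 2.6(a) with
$$\Lambda:=\mathbb Z^{n+1},\qquad t(u,u_0):=u\cdot f-u_0,\qquad v_j:=(u_j,\lfloor u_j\cdot f\rfloor).$$
Let $(u,u_0)$ be the resulting vector. Taking the linear forms $\ell(x,x_0)=x\cdot r_l$ gives $\psi_u(r_l)\le\kappa_nc_l/\gamma$ for all $l$. Hence $z_1(\mathcal L_2^n)\ge\gamma/\kappa_n$. ∎

*Proof of Corollary 2.2.* Let $\alpha>\rho_f(\mathcal L_2^n,L)$, and choose $\delta>0$ with $\delta e_1,\dots,\delta e_n\in L-f$.

For any finite set of columns in $L-f$ with unit costs, $z(\mathcal L_2^n)>1/\alpha$. By Theorem 2.1, some $u$ has $\psi_u\le\kappa_n\alpha$ on these columns. Only finitely many $u$ satisfy this bound at all the points $\delta e_j$. One of them therefore satisfies it on all of $L-f$. By homogeneity, $\psi_u\le\kappa_n\alpha\,\psi_{L-f}$, which proves the claim. ∎

*Proof of Theorem 2.4(b).* We use Doignon's parity argument [13]. Take $\gamma,t,v_j,\nu_j$ as in the proof of Theorem 2.1. All values $t(v_j)$ lie in $[1/q,1/2]$. Cover this range by at most $\lceil\log_{1+\varepsilon}q\rceil$ subintervals $[\tau,\tau']$ with $\tau'\le(1+\varepsilon)\tau$, and group the vectors accordingly.

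Fix a group. For $v=(u,u_0)$, put
$$\tilde\psi_v(r):=\max\Big\{\frac{u\cdot r}{1-\tau'},\,\frac{-u\cdot r}{\tau}\Big\}.$$
This function is convex in $v$. For integer $v$ with $t(v)\in[\tau,\tau']$, we have $\psi_u\le\tilde\psi_v\le(1+\varepsilon)\psi_u$.

Consider nonnegative weights $\mu_v$ on the integer points in the convex hull of the group. Require that their sum equal the weight of the group, and that $\sum_v\mu_v\tilde\psi_v(r_l)$ not exceed its original value for any $l$. Among these weights, minimize $\sum_v\mu_v\|v\|_2^2$.

No two points of the support are congruent modulo $2$. Otherwise we could move equal weight from both to their midpoint, which preserves the requirements and lowers the objective. So the support has at most $2^{n+1}$ points. Doing this for each group and applying Lemma 3.1 gives $z_N\ge\gamma/(1+\varepsilon)$. ∎

**Remark 5.1.** The convex combination of gauges in (2), for sets $B_j\in\mathcal L_i^n$, is at least $1$ on $\mathbb Z^n-f$. So it equals $\psi_{L-f}$ for a lattice-free polyhedron $L$. It is shown in [3, Section 5.2] that $f+(L-f)/(4\operatorname{Flt}(n))$ lies in a member of $\mathcal L^n_{2^{n-1}+1}$. Thus $\sigma_1(\mathcal L_i^n)\le4\operatorname{Flt}(n)$ for $i>2^{n-1}$.

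### 5.2. Integer non-basic variables

The first step of the next proof uses dissociated sets, a standard device in additive combinatorics [10]. A related subset-sum argument appears in the sparsification of Cayley graphs [16].

*Proof of Theorem 2.3.* Let $0<\gamma<z(\mathcal L_2^{n+|I|})$. By Lemma 3.1, there are $u_j\in\mathbb Z^n$ with $t_j:=\{u_j\cdot f\}\in(0,\frac12]$ and rational convex weights such that the numbers
$$\beta_l:=\sum_j\nu_j\psi_{u_j}(r_l)\quad(l\notin I),\qquad\beta_l:=\sum_j\nu_j\pi_{u_j}(r_l)\quad(l\in I)$$
satisfy $\beta_l\le c_l/\gamma$. It suffices to find one cut with coefficients at most $160d\operatorname{Flt}(d)\beta_l$.

*Step 1: half of the weight is carried by multipliers that are not much worse than average.* The class $\bar u:=(u\cdot r_l\bmod1)_{l\in I}$ is determined by a character of a group of order $D$. So it takes at most $D$ values.

Draw a sequence of multipliers independently according to $\nu$. Call a draw *new* if its class is not a $\{0,\pm1\}$-combination of the earlier classes. The classes of the new draws have distinct subset sums, so there are at most $\lfloor\log_2D\rfloor<d$ new draws.

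The probability that a draw is new does not increase along the sequence. Hence draw number $4d+1$ is new with probability less than $\frac14$. By Markov's inequality, there is a set $G$ of indices, of weight at least $\frac12$, such that for each $j\in G$ the class $\bar u_j$ is a $\{0,\pm1\}$-combination of the first $4d$ classes with probability at least $\frac12$.

Apply the triangle inequality on this event, take expectations, and use (1). This gives
$$\|u_j\cdot r_l\|_{\mathbb Z}\le8d\beta_l\qquad(j\in G,\ l\in I).\tag{5}$$

*Step 2: reduction to rank $d$.* Call $l\in I$ *light* if $\beta_l\le1/(64d^2)$. For the other $l\in I$, every cut satisfies $\pi_u(r_l)\le1\le64d^2\beta_l$. This is within the required bound, because $\operatorname{Flt}(d)\ge d$.

For light $l$ and $j\in G$, inequality (5) gives a number $y_{jl}\equiv u_j\cdot r_l\pmod1$ with $|y_{jl}|\le1/(8d)$. Let $y_j:=(y_{jl})_{l\text{ light}}$.

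Among any $\lfloor\log_2D\rfloor+1\le d$ indices in $G$, two different subsets have the same sum of classes. The corresponding signed sum of the $y_j$ is an integer vector with entries of absolute value at most $\frac18$, so it is zero. The vectors $y_j$ therefore have rank at most $\lfloor\log_2D\rfloor$. It follows that the rational vectors
$$v_j:=\big(t_j,\ (u_j\cdot r_l)_{l\notin I},\ y_j\big),\qquad j\in G,$$
generate a lattice $\Lambda$ of rank at most $d$.

*Step 3: the cut.* Apply Theorem 2.6(b) with $t$ the first coordinate and with the normalized weights $\nu'_j\le2\nu_j$ on $G$. Write the resulting vector as $v=\sum_jm_jv_j$ with $m_j\in\mathbb Z$, and put $u:=\sum_jm_ju_j$. Then $u\cdot f\equiv t(v)\pmod1$.

For $l\notin I$, take $X=\emptyset$ and let $\ell$ be the coordinate indexed by $l$. This gives $\psi_u(r_l)\le160d\operatorname{Flt}(d)\beta_l$.

For light $l$, take the corresponding coordinate $\ell$ and $X:=\{j\in G:y_{jl}<-t_j\}$.

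- If $j\notin X$, then $y_{jl}\in[-t_j,1-t_j]$. Hence $\varphi_{v_j}(\ell)=\pi_{u_j}(r_l)$.
- If $j\in X$, then $\pi_{u_j}(r_l)=g_{t_j}(y_{jl}+1)\ge\frac12\ge|\ell(v_j)|$.

The second case shows that $\sum_{j\in X}\nu'_j\le4\beta_l\le1/(16d^2)$, so $X$ is admissible. Therefore
$$\pi_u(r_l)\le\varphi_v(\ell)\le160d\operatorname{Flt}(d)\beta_l.\qquad∎$$

## 6. On the inapproximability of closures by few cuts

### 6.1. Split cuts

*Proof of the lower bound in Theorem 2.1.* Let $f:=\frac12\mathbf 1$, $r_l:=\frac12e_l$ for $l\in[n]$, and $c:=\mathbf 1$. The coordinate splits give $s_l\ge1$, so $z\ge n$.

Every $u$ with $u\cdot f\notin\mathbb Z$ has an odd entry $u_l$, and then $\psi_u(r_l)\ge\pi_u(r_l)=1$. Hence $z_1\le1$. The same bounds hold for $I=[n]$, where $D=2^n$. ∎

*Proof of Theorem 2.4(a).* Put $w:=\lceil\log_2(nN)\rceil$. We may assume $w\le n/2$. Let $H:=2^w$ and $f:=\mathbf 1/(Hn^4)$. Take unit costs and the columns
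$$\mathbf 1,\qquad e_1,\dots,e_n,\qquad r_U:=\mathbf 1_{[n]\setminus U}-Hf\quad(U\subseteq[n],\ |U|=\lfloor n/2\rfloor).$$

Let $u=\mathbf 1_A$ for a uniformly random set $A$ of size $w$. Then $0<u\cdot f\le\frac12$, and $u\cdot r\le w$ for every column $r$. The product $u\cdot r$ is negative only if $r=r_U$ and $A\subseteq U$. For fixed $U$ this has probability at most $2^{-w}$, and in that case $\psi_u(r_U)=H$. So every column has average coefficient at most $2w+1\le3w$. Lemma 3.1 gives $z\ge1/(3w)$.

Now consider any $N$ split cuts. Give the value $2/n$ to the variable of column $\mathbf 1$, and $1/n^2$ to the variable of each $e_l$. This satisfies every cut with $\|u\|_1\ge n^2$. For any other nontrivial cut, we may choose the sign of $u$ so that $0<u\cdot f<1/n^2$. There are three cases.

- If some $u_l<0$, then $\psi_u(e_l)\ge n^2$ and the cut is satisfied.
- If $u\cdot\mathbf 1\ge n/2$, then $\psi_u(\mathbf 1)\ge n/2$ and the cut is satisfied.
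- Otherwise the support of $u$ lies in some $U$, and $\psi_u(r_U)=H$. We satisfy the cut by giving the value $1/H$ to the variable of $r_U$.

The total cost is at most $3/n+N/H\le4/n$. Thus $z_N\le4/n$, and the claim follows. ∎

### 6.2. Cuts with more facets

For a finite set $V\subseteq\mathbb R^d$, call a coloring of $\mathbb Z^d$ *proper* if the convex hull of each color class misses $\operatorname{conv}V$. Let $\chi(V)$ be the least number of colors in a proper coloring, or $\infty$ if no finite number suffices. Similar colorings are used in the study of relaxation complexity [2, 17].

If $V\subseteq\operatorname{int}B$ for some $B\in\mathcal L_m^d$, then $\chi(V)\le m$: color each integer point by a facet inequality that it does not satisfy strictly. If $\chi(V)>m$, then already some finite set $Y\subseteq\mathbb Z^d$ has no proper $m$-coloring. This follows by compactness, since each violation involves finitely many points.

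**Definition 6.1.** For $h\ge2$, an *$(h,m)$-configuration* in $\mathbb R^d$ consists of a finite set $V\subseteq\mathbb Q^d$ with $\chi(V)>m$, distinct points $v_1,\dots,v_h\in V$, and sets $B_1,\dots,B_h\in\mathcal L_m^d$ such that $v_j\in B_j$ and $V\setminus\{v_j\}\subseteq\operatorname{int}B_j$. It is *sharp* if some rational $f\in\bigcap_j\operatorname{int}B_j$ satisfies $\psi_{B_j-f}(v-f)\le1/h$ for all $j$ and all $v\in V\setminus\{v_j\}$.

**Lemma 6.2.** *A sharp $(h,i)$-configuration in $\mathbb R^n$ gives a rational instance with $z(\mathcal L_i^n)\ge h/2$ and $z_N(\mathcal L_i^n)\le N$.*

*Proof.* Take the columns $v-f$ for $v\in V$, with unit costs. The average of the $h$ gauges is at most $2/h$ on each column, so $z\ge h/2$.

No member of $\mathcal L_i^n$ contains $V$ in its interior. Hence every nontrivial cut has a coefficient of at least $1$, and it can be satisfied at cost $1$. ∎

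The basic configuration comes from the two families of planes on the quadric $a_1a_4=a_2a_3$.

**Lemma 6.3.** *For each $h\ge2$, there is a sharp $(h,3)$-configuration in $\mathbb R^4$.*

*Proof.* Put $\theta:=2^{-1/3}$ and $\mu:=1/(2h(h+1))$. Let
$$q_1:=e_3-\theta e_1,\qquad q_2:=e_4-\theta e_2,\qquad K:=\mu\operatorname{conv}\{e_2,\ e_1-e_2,\ \pm q_1,\ \pm q_2\}.$$
The polytope $K$ is full-dimensional. No nonzero integer vector $u$ is orthogonal to both $q_1$ and $q_2$. Hence every such hyperplane $u^\perp$ meets $\operatorname{int}K$.

Fix a closed ball $K_0\subseteq\operatorname{int}K$ with center $x_0$ and radius $\varrho$. Let $\mathcal U$ be the finite set of primitive integer vectors with respect to which $K_0$ has width at most $\operatorname{Flt}(4)$. For each $u\in\mathcal U$, fix a closed ball $K_u\subseteq\operatorname{int}K$ centered on $u^\perp$.

*Step 1: finitely many planes.* We claim that there is a finite set $\mathcal W$ of two-dimensional rational subspaces with the following property. If at most three inequalities with nonzero normals define a lattice-free set $B$ containing all these balls, then the normals span a member of $\mathcal W$.

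The normals are linearly dependent, so their span $W'$ has dimension at most $2$. Let $M\supseteq B$ be maximal lattice-free. Its lineality space is $W^\perp$ for a rational subspace $W\subseteq W'$. By flatness, $M$ has finite width with respect to some $u\in\mathcal U$, and so $u\in W$.

If $W=\mathbb Ru$, then $K_u\subseteq M$ would imply $0\in\operatorname{int}M$. Thus $W=W'$ has dimension $2$. Extend $u$ to a basis $u,u'$ of $W\cap\mathbb Z^4$. The map $x\mapsto(u\cdot x,u'\cdot x)$ sends $\mathbb Z^4$ onto $\mathbb Z^2$. Hence $u'$ takes no integer value on $u^\perp\cap\operatorname{int}K_u$. This bounds the distance from $u'$ to $\mathbb Ru$ and leaves finitely many choices for $W$.

Next, put
$$\Gamma:=\{(1,\tau,\theta,\tau\theta):0\le\tau\le1\},\qquad W_\tau:=\operatorname{span}\{(1,\tau,0,0),(0,0,1,\tau)\}.$$
Suppose that $W\in\mathcal W$ contains the point of $\Gamma$ with parameter $\tau$. The coordinates of this point span a space of dimension at most $2$ over $\mathbb Q$, so $\tau,\tau\theta\in\mathbb Q+\mathbb Q\theta$. Since $\theta$ has degree $3$, this forces $\tau\in\mathbb Q$, and then $W=W_\tau$.

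Let $\Sigma$ be the finite set of these parameters together with $\tau_j:=j/(h+1)$ for $j\in[h]$.

*Step 2: the set $V$.* For rational numbers $\delta>0$ and $\theta'\in[\theta-\delta,\theta]$, let $P$ consist of the six vectors
$$e_2,\quad e_1-e_2,\quad e_3-\theta'e_1,\quad(\theta'+\delta)e_1-e_3,\quad e_4-\theta'e_2,\quad\delta e_1+\theta'e_2-e_4.$$
A nonzero vector $a$ that is nonnegative on $P$ has $a_1>0$. After scaling, it lies in
$$A:=\{a:a_1=1,\ 0\le a_2\le1,\ 0\le a_3-\theta'\le\delta,\ 0\le a_4-\theta'a_2\le\delta\}.$$
As $\delta\to0$, the set $\mu\operatorname{conv}P$ tends to $K$, and $A$ tends to $\Gamma$. Choose $\delta$ so small that:

1. $0<\theta'<\theta'+\delta<1$, and $\mu\operatorname{conv}P$ contains all the balls;
2. each member of $\mathcal W$ that meets $A$ also meets $\Gamma$;
3. $2(\varrho/\delta)\max\{|u\cdot q_1|,|u\cdot q_2|\}>\operatorname{Flt}(4)$ for all $u\in\mathcal U$.

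For $\tau\in\Sigma$, put $\theta_\tau:=\theta'+\delta\tau$ and
$$p_\tau:=(\tau\theta_\tau,-\theta_\tau,-\tau,1)\in W_\tau^\perp.$$
Define $V:=\mu(P\cup\{p_\tau:\tau\in\Sigma\})$. This set lies in $[-\mu,\mu]^4$.

*Step 3: $\chi(V)>3$.* Suppose there is a proper coloring with at most three colors. Separate each nonempty class from $\operatorname{conv}V$. This gives inequalities $a^l\cdot x\ge b_l$ that hold on $V$, with $a^l\cdot x\le b_l$ on class $l$. They define a lattice-free set $B\supseteq V$. By Step 1, their normals span some $W\in\mathcal W$.

Let the origin have color $1$. Then $b_1\ge0$, so we may scale $a^1$ into $A$. Thus $W=W_\tau$ for some $\tau\in\Sigma$.

The point $\mu p_\tau\in V$ lies in $W^\perp=\operatorname{conv}(W^\perp\cap\mathbb Z^4)$. Hence some integer point of $W^\perp$ has another color, say $2$. Then $b_2\ge0$, and we may also scale $a^2$ into $A$.

Both $a^1$ and $a^2$ now have the form $(1,\tau,\xi,\tau\xi)$ with $|\xi-\theta|\le\delta$. The normals have a nontrivial nonnegative dependence. So there is a third normal, and it is a negative multiple of a vector of the same form.

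Each vector $a$ of this form satisfies $\|a\|_2\ge1$ and $|a\cdot q_1|,|a\cdot q_2|\le\delta$. Since $K_0\subseteq B$, the points $x_0\pm(\varrho/\delta)q_1$ and $x_0\pm(\varrho/\delta)q_2$ lie in $B$. By condition 3, $B$ has width greater than $\operatorname{Flt}(4)$ for every $u\in\mathcal U$. By the definition of $\mathcal U$, the same holds for every other primitive $u$. This contradicts flatness.

*Step 4: the sets $B_j$.* For $j\in[h]$, put
$$y_1(x):=(h+1)x_1+jx_2,\qquad y_2(x):=(h+1)x_3+jx_4,$$
$$B_j:=\{x:y_1(x)+\theta_{\tau_j}y_2(x)\ge0,\ y_1(x)\le1,\ y_2(x)\le1\}.$$
An integer point in the interior would have $y_1,y_2\le0$, contradicting strictness of the first inequality. So $B_j$ is lattice-free.

The first inequality is $\hat a_j\cdot x\ge0$ for $\hat a_j:=(1,\tau_j,\theta_{\tau_j},\tau_j\theta_{\tau_j})$. The form $\hat a_j$ is positive on $P$, and
$$\hat a_j\cdot p_\tau=\delta(\tau_j-\tau)^2.$$
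Thus $\hat a_j$ vanishes at $v_j:=\mu p_{\tau_j}$ and is positive on the rest of $V$. Moreover, $y_1,y_2\le1/h$ on $V$. We have obtained an $(h,3)$-configuration.

Finally, let $f:=\varepsilon e_1$ for a small rational $\varepsilon>0$. Then $f\in\operatorname{int}B_j$, and for $v\in V$,
$$\psi_{B_j-f}(v-f)\le\max\{1-\hat a_j\cdot v/\varepsilon,\ 1/h\}.$$
So the configuration is sharp when $\varepsilon$ is small enough. ∎

**Lemma 6.4.** *Suppose that $\mathbb R^d$ has an $(h,m)$-configuration. Then $\mathbb R^{d+1}$ has:*

*(a) an $(h,m+m')$-configuration for each integer $0\le m'\le2^d$;*

*(b) a sharp $(h,m+1)$-configuration.*

*Proof.* Write points of $\mathbb R^{d+1}$ as $(x,\xi)$. Let $Y\subseteq\mathbb Z^d$ be a finite set with no proper $m$-coloring. The distinguished points will always be $(v_j,0)$.

(a) For $m'=0$, take $V\times\{0\}$ and $B_j\times\mathbb R$.

For $m'\ge2$, take a maximal lattice-free polyhedron $B'\subseteq\mathbb R^d$ with $m'$ facets. Let $Y'$ contain one integer point from the relative interior of each facet. The set $V'$ of midpoints of distinct points of $Y'$ lies in $\operatorname{int}B'$. For $m'=1$, put $Y':=\{0\}$ and $V':=\emptyset$. Define
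$$\tilde V:=(V\times\{0\})\cup(V'\times\{1\})\cup\big(\tfrac12(Y+Y')\times\{\tfrac12\}\big).$$
A proper coloring uses more than $m$ colors on $Y\times\{0\}$ and $m'$ colors on $Y'\times\{1\}$. No color occurs on both sets. Hence $\chi(\tilde V)>m+m'$.

To define $\tilde B_j$, replace each facet inequality $a\cdot x\le b$ of $B_j$ by $a\cdot x\le b+M\xi$. Add $a'\cdot x\le b'+M(1-\xi)$ for each facet inequality $a'\cdot x\le b'$ of $B'$. If $m'=1$, add $\xi\le1$ instead.

The first group excludes integer points with $\xi\le0$ from the interior, and the second excludes those with $\xi\ge1$. For large $M$, the set $\tilde B_j$ contains $\tilde V$, with all points other than $(v_j,0)$ in its interior.

(b) We use flat pyramids, following [3, 5]. Put $\eta:=1/(2h)$ and
$$\tilde V:=(V\times\{0\})\cup\big((1-\eta)Y\times\{-\eta\}\big).$$
The point $(0,-1)$ cannot share a color with any point of $Y\times\{0\}$. Hence $\chi(\tilde V)>m+1$.

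The barycenter $o$ of $V$ is interior to every $B_j$. Choose $\zeta\in(0,1)$ such that $\psi_{B_j-o}(v-o)\le1-\zeta$ for all $j$ and all $v\in V\setminus\{v_j\}$. For a small rational $\varepsilon\in(0,\eta)$, put $f:=(o,\varepsilon)$.

Define $\tilde B_j$ by $\xi\ge-1$ and by
$$a\cdot(x-o)\le1-(1-\zeta)\xi/\varepsilon$$
for each facet inequality $a\cdot(x-o)\le1$ of $B_j$. An interior integer point would have $\xi\ge0$ and $x\in\operatorname{int}B_j$. So $\tilde B_j\in\mathcal L_{m+1}^{d+1}$.

The point $f$ is interior to $\tilde B_j$. The gauge of $(x,\xi)-f$ is the largest of the numbers
$$0,\qquad\frac{\varepsilon-\xi}{1+\varepsilon},\qquad\frac{a\cdot(x-o)+(1-\zeta)(\xi/\varepsilon-1)}{\zeta}.$$
At $(v_j,0)$ it is at most $1$. At the other points of $V\times\{0\}$ it is at most $\varepsilon$. At the points of $\tilde V$ with $\xi=-\eta$, the last terms are negative for small $\varepsilon$, so the gauge is at most $\varepsilon+\eta\le1/h$. ∎

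*Proof of Theorem 2.5.* Fix $h\ge2$. For $i=3$ and $n\ge4$, take the sharp configuration of Lemma 6.3. Append zeros to its points and to $f$, and replace $B_j$ by $B_j\times\mathbb R^{n-4}$.

For $i\ge4$, Lemmas 6.3 and 6.4(a) give $(h,m)$-configurations in $\mathbb R^{n-1}$ for all
$$3\le m\le3+\sum_{d=4}^{n-2}2^d=2^{n-1}-13.$$
Lemma 6.4(b) turns them into sharp $(h,i)$-configurations in $\mathbb R^n$ for $4\le i\le2^{n-1}-12$.

In both cases, Lemma 6.2 gives $\sigma_N(\mathcal L_i^n)\ge h/(2N)$. Since $h$ is arbitrary, the theorem follows. ∎
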